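# Reaching the global minimiser via high-gain Extremum Seeking with a small dither

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classic extremum seeking loop with a high-pass filter is regarded as a local method unless its dither is large. We prove that, with constant parameters and an arbitrarily small dither amplitude $\delta$, it converges semi-globally to an $O(\delta^2)$ neighbourhood of the *global* minimiser, whatever the number and depth of the local minima. The gain must be large, the filter must be slow, and the filter must start low, for instance at any lower bound of the cost. The cost is static and smooth, and its global minimiser is unique and non-degenerate. At infinity it either grows linearly (one variable) or rises quickly to its supremum (any number of variables). A static pre-processing enforces the latter condition when a bounded search region is known. In several variables the dither cycles through a sufficiently fine set of directions. The search is carried out by a large transient oscillation, which the loop generates and then extinguishes by itself.

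## I. Introduction

Extremum Seeking (ES) optimises an unknown cost by adding a periodic dither to its argument, correlating the measured cost with the dither, and integrating the result. Local stability of this loop was proved in [1]. Semi-global practical stability, for costs without spurious critical points, was proved in [2], and a recent non-local analysis for such costs is given in [3].

The loop has two main parameters, the gain $\gamma$ and the dither amplitude $\delta$. In the standard theory $\gamma$ is small, and the trajectories follow an average system. In one variable, this system descends a linear smoothing of the cost of width $\delta$.

For this reason, local minima have mostly been addressed through $\delta$. Tan, Nešić, Mareels and Astolfi [4] let a large amplitude decay slowly. They reach the global optimiser under a hypothesis on the bifurcation diagram of the average system. Mimmo, Marconi and Notarstefano [5] consider scalar costs within a distance $A$ of a quasi-convex function. They show that a dither large in comparison with $A$ overcomes the local minima, with a guaranteed accuracy of order $\delta$. Related smoothing effects are studied in [6]–[8], also in several variables. A linear smoothing, however, can miss a narrow global well at every amplitude (Section IV). Global guarantees for general costs are available for other architectures, such as multi-unit schemes [9] and sampled-data schemes driven by a global optimisation routine [10].

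Our starting point is an observation in [5, Sec. IV]. Without the filter, the ES state oscillates with an amplitude that grows with the *value* of the cost, and this oscillation can be integrated in the coordinate $\int dx/h(x)$. It is treated there as a defect, which the filter removes. We show that it can perform a global search.

Some related ideas should be credited. Search dynamics governed by the distance of the cost from a target level appear in the trajectories of Griewank [11] and in the diffusions of [12]. ES laws whose oscillations vanish at the optimal value are designed in [13], and in [14] this value is estimated on line from within the epigraph of the cost. Here no new law is designed.

This paper makes three contributions.

First, we average the ES loop for small $\delta$ at an *arbitrary* gain, in any dimension. For a large gain and an offset slightly above the optimal value, the average field points towards the global well across all barriers.

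Second, we show that a slow high-pass filter finds such an offset by itself. Let the cost be smooth, with a unique non-degenerate global minimiser and one of the two behaviours at infinity of Assumption 2. Then the filtered loop converges semi-globally to within $O(\delta^2)$ of that minimiser, provided that the filter starts at or below the optimal value (Theorem 1). No amplitude schedule, bifurcation hypothesis or bound on the depth of the local minima is needed.

Third, in one variable the result holds with the ordinary sinusoidal dither for all such costs with linear growth (Theorem 2). These include the globally Lipschitz costs of [5] with a non-degenerate minimiser, for every $A$. For scalar costs of linear growth whose critical points are all non-degenerate, the admissible range of initial filter states is sharp.

The results have three limits. The gain threshold is explicit, but the dither amplitude and the filter cut-off are only required to be sufficiently small, so no bound on the convergence time is claimed. The number of dither directions used grows exponentially with the dimension. Finally, a small dither does not mean a small transient, since the loop must probe a well to find it.

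Section II formulates the problem and analyses the basic loop. Section III adds the filter and states the main results. Section IV gives an example, and Section V concludes. The main proofs are in the appendices.

## II. Problem Formulation

The unknown cost $h:\mathbb R^n\to\mathbb R$ satisfies two assumptions.

**Assumption 1.** The function $h$ is smooth and has a unique global minimiser $x^\star$. The Hessian $\nabla^2h(x^\star)$ is positive definite.

**Assumption 2.** One of the following holds.

a) $n=1$, and there are $\alpha_1,\alpha_2,r_1>0$ such that $\alpha_1|s-x^\star|\le h(s)\le\alpha_2|s-x^\star|$ for $|s-x^\star|\ge r_1$.

b) There are $M\in\mathbb R$ and $K>0$ such that $0\le M-h(s)\le K|s-x^\star|^{-n-3}$ for all $s\ne x^\star$.

**Remark 1.** Case a) contains every globally Lipschitz cost satisfying Assumptions 1 and 2 of [5], because the increment condition imposed there forces linear growth. Case b) contains source-seeking costs such as negative sums of Gaussians. Corollary 2 reduces any behaviour at infinity to case b).

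Write $h^\star:=h(x^\star)$, and let $\mathbb B_r$ be the closed ball of radius $r$ centred at $x^\star$. We call $\bar c>h^\star$ a *well level* if the set $\mathcal W:=\{h\le\bar c\}$ is compact and convex, and

$$
\nabla h(s)^\top(z-s)<0\qquad\text{whenever } h(z)<h(s)\le\bar c. \tag{1}
$$

In particular, $x^\star$ is the only critical point in $\mathcal W$. Every $\bar c>h^\star$ close enough to $h^\star$ is a well level, since $\mathcal W$ then lies in a ball on which $h$ is convex. From now on a well level $\bar c$ is fixed. It is used only in the analysis.

The problem is to steer every trajectory starting in a given compact set to an arbitrarily small neighbourhood of $x^\star$. We begin with the basic ES scheme of [2], [5], written with a constant offset $c$:

$$
\dot x=-\gamma\,\big(y_\delta(x,t)-c\big)\,u(t),\qquad y_\delta(x,t):=h(x+\delta u(t)). \tag{2}
$$

Given unit vectors $v_1,\dots,v_N$, the dither is the $N$-periodic signal

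$$
u(t)=v_j\cos(2\pi t),\qquad t\in[j-1,j),\quad j=1,\dots,N. \tag{3}
$$

For $n=N=1$ this is an ordinary sinusoid. Under Assumption 2 the cost grows at most linearly, so all solutions of (2), and of its filtered version below, exist for all times.

Put $R:=\gamma/(2\pi)$. For given $x$, $c$ and a unit vector $v$, define $\varphi_v$ and $E_v$ by

$$
\frac{d\varphi_v}{dp}=\big(h(\varphi_v)-c\big)v,\quad \varphi_v(0)=x,\qquad
E_v(p):=\exp\int_0^p v^\top\nabla h(\varphi_v(p'))\,dp'. \tag{4}
$$

Differentiating $h(\varphi_v(p))$ shows that

$$
h(\varphi_v(p))-c=\big(h(x)-c\big)E_v(p). \tag{5}
$$

For $\delta=0$, the solution of (2) on $[j-1,j]$ is $\varphi_{v_j}(-R\sin2\pi t)$. It sweeps a line through $x$ and returns exactly to $x$, however large the gain. We can therefore average with respect to $\delta$ around this family of periodic motions, in the manner of [15]. Define

$$
B_v(x,c):=\int_0^\pi\frac{\sin\theta\,d\theta}{E_v(R\sin\theta)}>0,\qquad
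F(x,c):=\sum_{j=1}^N\big(B_{v_j}-B_{-v_j}\big)v_j. \tag{6}
$$

**Lemma 1.** *Let Assumptions 1–2 hold. For every $\gamma>0$, the solutions of (2)–(3) satisfy*

$$
x(N)=x(0)+\delta F(x(0),c)+O(\delta^2),
$$

*uniformly on compact sets. Moreover,*

$$
F(x,h(x))=-2\sum_{j=1}^Nv_j\int_0^\pi\sin\theta\,\sinh\!\big(R\sin\theta\;v_j^\top\nabla h(x)\big)\,d\theta. \tag{7}
$$

The proof is in Appendix A.

When $h(x)>c$, equation (5) shows that $B_v$ is proportional to a weighted mean of $1/(h-c)$ along the ray from $x$ in the direction $v$. A barrier on this ray is crossed quickly and contributes little. If the ray meets $\{h\le c\}$, the sweep stalls at the boundary of this set, and $B_v$ becomes very large.

To make this precise, define for $x\ne x^\star$ the unit vector

$$
\nu(x):=\begin{cases}\nabla h(x)/|\nabla h(x)|,&x\in\mathcal W,\\ \nabla\operatorname{dist}(x,\mathcal W),&x\notin\mathcal W.\end{cases}
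$$

**Lemma 2.** *Let Assumptions 1–2 hold, let $r_0>0$, and let $\underline c\le h^\star<c_1<c_2<\bar c$. There exist $r\ge r_0$ with $\mathcal W\subset\operatorname{int}\mathbb B_r$, unit vectors $v_1,\dots,v_N$ spanning $\mathbb R^n$, and $\gamma^\star>0$ such that, for all $\gamma\ge\gamma^\star$:*

*a) $\nu(x)^\top F(x,c)\le-1$ whenever $c\in[c_1,c_2]$, $x\in\mathbb B_r$ and $h(x)\ge c$;*

*b) $(x-x^\star)^\top F(x,c)<0$ whenever $c\in[\underline c,c_2]$ and $|x-x^\star|=r$.*

*If $n=1$, one can take $N=1$ and $v_1=1$. Under Assumption 2a), item b) holds for all $|x-x^\star|\ge r$.*

The proof is in Appendix B, where $\gamma^\star$ is given by (17).

**Remark 2.** For given $r_0$ and given levels, the same directions and the same $\gamma^\star$ serve all costs that agree on $\mathcal W$, exceed $\bar c$ elsewhere, and share the constants of Assumption 2. The number of local minima and the steepness of the barriers play no role.

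Lemma 2 already gives a result for the basic scheme when a suitable offset is known.

**Proposition 1.** *Let Assumptions 1–2 hold, let $c\in(h^\star,\bar c)$, and let $r_0>0$. There exist a dither (3) and $\gamma^\star>0$ with the following property. For every $\gamma\ge\gamma^\star$ and all sufficiently small $\delta>0$, every solution of (2) starting in $\mathbb B_{r_0}$ is bounded and satisfies $y_\delta(x(t),t)<c$ for all large $t$.*

The proof is in Appendix C.

### A. Comments on the roles of gain and amplitude

In one variable the mechanism has an exact interpretation. Let $u=\cos2\pi t$, and suppose that $s=x+\delta u$ stays in an interval where $h>c$. Let $H$ be a primitive of $1/(h-c)$ on this interval, and set $\tilde u:=-\sin2\pi t$ and $\xi:=H(s)-R\tilde u$. Differentiation gives

$$
\dot\xi=-2\pi\delta\;\tilde h\Big(\xi+\frac{\gamma}{2\pi}\tilde u\Big)\,\tilde u,
\qquad \tilde h:=-\frac1{h\circ H^{-1}-c}.
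$$

This is again the basic ES scheme, with *gain and amplitude exchanged*. A large gain and a small dither on $h$ thus amount to a small gain and a large dither on $\tilde h$, which is the regime of [5]. A local minimum of $h$ with value $h_\ell>c$ has depth at most $1/(h_\ell-c)$ for $\tilde h$, however high the barriers around it.

## III. The HPF-ES Algorithm at High Gain

Proposition 1 requires approximate knowledge of $h^\star$. We now remove this requirement by means of the usual high-pass filter (HPF):

$$
\begin{aligned}
\dot x&=-\gamma\,\big(y_\delta(x,t)-\bar y\big)\,u(t),\\
\dot{\bar y}&=\omega\,\big(y_\delta(x,t)-\bar y\big).
\end{aligned} \tag{8}
$$

In [5] the cut-off $\omega$ equals $\gamma$, and the filter starts near the current value of the cost. Here $\omega$ is a separate parameter, as in [1], and the filter starts low.

The period map of (8) is smooth in the initial state $(x,c)$ and in $(\delta,\omega)$. It is the identity at $\delta=\omega=0$. At that point its derivative with respect to $\delta$ is $(F,0)$, by Lemma 1. Denote its derivative with respect to $\omega$ by $(G,D)$. Then

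$$
D(x,c)=\big(h(x)-c\big)\sum_{j=1}^N\int_0^1E_{v_j}(-R\sin2\pi t)\,dt,\qquad G(x,h(x))=0. \tag{9}
$$

The first identity follows from the filter equation and (5). The second holds because, for $\delta=0$, each point $(x,h(x))$ is an equilibrium of (8) for every $\omega$.

With $\omega=\kappa\delta$, the average system in the slow time $\delta t/N$ is therefore

$$
x'=F(x,c)+\kappa G(x,c),\qquad c'=\kappa D(x,c). \tag{10}
$$

Its motion has three phases. While $c<h(x)$, the level $c$ rises. Once $c$ reaches $c_1$, if not earlier, the state is drawn into the global well and meets the graph of $h$. From then on it stays in the epigraph, and $c$ decreases to $h^\star$. The sweeps are confined to $\{h\le c\}$ in this last phase, so they die out.

**Lemma 3.** *Let Assumptions 1–2 hold.*

*a) Let the $v_j$ span $\mathbb R^n$, and let $\gamma,\kappa>0$. If $x_\ell$ is a local minimiser with positive definite Hessian, then $(x_\ell,h(x_\ell))$ is an equilibrium of (10) with Hurwitz Jacobian.*

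*b) With the data of Lemma 2, for every $\gamma\ge\gamma^\star$ there is $\kappa^\star>0$ such that, for $\kappa\in(0,\kappa^\star)$, every solution of (10) starting in $\mathbb B_r\times[\underline c,c_1]$ converges to $(x^\star,h^\star)$.*

The proof is in Appendix D. It leads to the main result.

**Theorem 1.** *Let Assumptions 1–2 hold, and let $\mathcal K\subset\mathbb R^n\times(-\infty,\bar c)$ be compact. There exist a dither (3) and $\gamma^\star>0$ with the following property. For every $\gamma\ge\gamma^\star$ there is $\kappa^\star>0$, and for every $\kappa\in(0,\kappa^\star)$ there are $\delta^\star,C>0$, such that for all $\delta\in(0,\delta^\star)$ and $\omega=\kappa\delta$:*

*i) system (8) has a locally exponentially stable periodic solution $(x_\delta,\bar y_\delta)$ with*

$$
|x_\delta(t)-x^\star|+|\bar y_\delta(t)-h^\star|\le C\delta^2\qquad\forall t;
$$

*ii) every solution with $(x(0),\bar y(0))\in\mathcal K$ converges exponentially to this periodic solution.*

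The theorem is proved in Appendix E. Since $\bar c>h^\star$, any lower bound of the cost is an admissible value of $\bar y(0)$. For a non-negative cost, it suffices to start the filter at zero.

In one variable the dither of [2], [5] can be kept, and the gain threshold does not depend on the initial guess.

**Theorem 2.** *Let Assumptions 1 and 2a) hold, let $u(t)=\sin2\pi t$, and let $I\subset(-\infty,\bar c)$ be a compact interval. There is $\gamma^\star>0$ with the following property. For every $\gamma\ge\gamma^\star$ and every $r_0>0$ there is $\kappa^\star>0$, and for every $\kappa\in(0,\kappa^\star)$ there are $\delta^\star,C>0$, such that i) and ii) hold with $\mathcal K=\mathbb B_{r_0}\times I$, for all $\delta\in(0,\delta^\star)$ and $\omega=\kappa\delta$.*

In several variables the switching of directions is not essential.

**Corollary 1.** *In Theorem 1, the dither can be replaced by a finite sum of sinusoids $\sum_{k=1}^m a_k\sin(\pi kt/N)$, with $a_k\in\mathbb R^n$ and $|u(t)|\le1$. This sum is chosen after $\gamma$ and $\kappa$, and before $\delta^\star$.*

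Theorem 2 and Corollary 1 are proved in Appendix F. When a bounded region containing the minimiser is known, Assumption 2 and the lower bound of the cost can both be dispensed with.

**Corollary 2.** *Let $J$ be any function satisfying Assumption 1. Let $\chi:\mathbb R^n\to[0,1]$ be smooth, compactly supported, and equal to $1$ near $x^\star$. Then Theorem 1 and Corollary 1 apply to*

$$
h:=-\frac{\chi}{1+e^{J}},
$$

*with $\bar y(0)=-1$ and $x(0)$ in any given compact set.*

Indeed, $h(s)\ge-1/(1+e^{J(s)})>h(x^\star)>-1$ for $s\ne x^\star$. The Hessian of $h$ at $x^\star$ is a positive multiple of that of $J$, and Assumption 2b) holds with $M=0$. The cost $J$ has to be measured only on the support of $\chi$.

The restriction on the initial filter state cannot be dropped.

**Proposition 2.** *Let Assumptions 1–2 hold, let the directions in (3) span $\mathbb R^n$, and let $\gamma,\kappa>0$. Let $x_\ell$ be a local minimiser with positive definite Hessian. For all sufficiently small $\delta>0$ and $\omega=\kappa\delta$, the solutions of (8) starting near $(x_\ell,h(x_\ell))$ converge to a periodic solution within $O(\delta^2)$ of this point.*

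The proof is in Appendix E.

**Remark 3.** Under Assumption 2a), suppose that all critical points are non-degenerate and that $h_2$ is the lowest value of a non-global local minimum. Every $\bar c\in(h^\star,h_2)$ is then a well level. Hence Theorem 1 covers every $\bar y(0)<h_2$, while Proposition 2 shows that its conclusion fails for $\bar y(0)=h_2$.

## IV. An Example

This section gives a cost to which Theorem 2 applies, but for which the small-gain average system fails under every policy for the amplitude $\delta>0$.

Let $\psi(\tau)=\exp(1-1/(1-\tau^2))$ for $|\tau|<1$, and $\psi(\tau)=0$ otherwise. Consider

$$
h(s)=m(s)-3\,\psi\Big(\frac{s-3}{\varepsilon}\Big),\qquad m(s):=\sqrt{1+s^2}. \tag{11}
$$

There is a local minimum $h(0)=1$. As $\varepsilon\to0$, the function $h(3+\varepsilon\tau)$ tends to $\sqrt{10}-3\psi(\tau)$ in $C^2[-1,1]$. For small $\varepsilon$, the cost is therefore positive and has a unique, non-degenerate global minimiser near $3$. Fix such an $\varepsilon<1/720$.

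With or without the filter, the small-gain average system of [5] is $\dot x_a=-\gamma\,b_{1,\delta}(x_a)/2$. Integration by parts (see, e.g., [8]) gives

$$
b_{1,\delta}(1)=\frac{2}{\pi\delta}\int h'(s)S(s)\,ds,\qquad S(s):=\sqrt{\max\{0,\ \delta^2-(s-1)^2\}}.
$$

The contribution of $m$ to the integral is

$$
\int_0^\delta\big(m'(1+\tau)+m'(1-\tau)\big)\sqrt{\delta^2-\tau^2}\,d\tau.
$$

Its integrand is positive, because $m'$ is odd and increasing. For $\delta\ge1$, the range $\tau\in[0,1]$ alone contributes at least $m'(1)\pi/4>1/2$.

The bump contributes nothing when $\delta\le1$. Its derivative has zero integral and $L^1$ norm $6$, and $|S(s)-S(3)|\le\sqrt{5\varepsilon}$ on its support. Its contribution is thus always at most $6\sqrt{5\varepsilon}<1/2$ in modulus.

It follows that $b_{1,\delta}(1)>0$ for every $\delta>0$. An average trajectory starting at the origin never passes the point $1$, whether the amplitude is constant, scheduled or adapted.

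By contrast, (11) satisfies Assumptions 1 and 2a). Tuned as in Theorem 2 and started at $x(0)=\bar y(0)=0$, system (8) converges to within $O(\delta^2)$ of the global minimiser.

## V. Conclusions

Under Assumptions 1–2, the classic HPF-ES loop reaches the global minimiser with constant parameters and an arbitrarily small dither. At high gain, the gap between the cost and the filter state generates a search that stalls in the global well. The filter then closes this gap, and only the small dither remains.

Explicit bounds for $\kappa^\star$ and $\delta^\star$ remain open, as does the effect of measurement noise and plant dynamics. It is also open whether one sinusoid per coordinate can suffice in several variables.

## Appendix A. Proof of Lemma 1

The map $x(0)\mapsto x(N)$ is the composition of $N$ time-one maps. Each is smooth in $(x,c,\delta)$ and is the identity at $\delta=0$. Their derivatives with respect to $\delta$ at $\delta=0$ therefore add, and it suffices to treat one direction $v$ on $[0,1]$.

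Let $p(t):=-R\sin2\pi t$ and $s:=x+\delta v\cos2\pi t$. Then

$$
\dot s=\dot p\,\big(h(s)-c\big)v-2\pi\delta\,v\sin2\pi t,\qquad s(0)=x(0)+\delta v.
$$

The point $s$ stays on the line $x(0)+\mathbb Rv$. Hence $\partial s/\partial\delta=\zeta v$ at $\delta=0$, where

$$
\dot\zeta=\dot p\;v^\top\nabla h(\varphi_v(p))\,\zeta-2\pi\sin2\pi t,\qquad\zeta(0)=1.
$$

The homogeneous equation has the solution $E_v(p(t))$, which equals $1$ at $t=0$ and at $t=1$. Since $E_v(-p)=E_{-v}(p)$, we obtain

$$
\zeta(1)-1=-\int_0^{2\pi}\frac{\sin\theta\,d\theta}{E_v(-R\sin\theta)}=B_v-B_{-v}.
$$

As $x(1)=s(1)-\delta v$, this proves the expansion.

If $c=h(x)$, then $\varphi_v\equiv x$ and $E_v(p)=\exp(p\,v^\top\nabla h(x))$. Substituting in (6) gives (7). ∎

## Appendix B. Proof of Lemma 2

Here and in the remaining appendices, translate the coordinates so that $x^\star=0$.

Put $\Delta:=\bar c-c_2$, and choose $a>0$ such that $h<c_1$ on $\mathbb B_{2a}$. By (1) and compactness, there is $\sigma>0$ such that

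$$
\nabla h(s)^\top\frac{z-s}{|z-s|}\le-\sigma\qquad\text{if } c_1\le h(s)\le\bar c,\ \ z\in\mathbb B_a. \tag{12}
$$

Let $r\ge r_0$ satisfy $\mathcal W\subset\operatorname{int}\mathbb B_r$, so that $a/r<1/2$. The value of $r$ is fixed in the proof of b).

For $n=1$ take $v_1=1$. Otherwise, let $\{v_j\}$ be a maximal $(a/r)$-separated subset of the unit sphere. Comparing volumes gives $N\le(3r/a)^n$. Let $\mathcal V$ be the list of the $2N$ vectors $\pm v_j$, so that

$$
F=\sum_{v\in\mathcal V}B_v\,v.
$$

Every unit vector lies within $a/r$ of an element of $\mathcal V$. In particular, the $v_j$ span $\mathbb R^n$. Moreover, for $0<|x|\le r$ there is $v^*\in\mathcal V$ with

$$
\Big|v^*+\frac{x}{|x|}\Big|\le\frac ar,\qquad z^*:=x+|x|\,v^*\in\mathbb B_a. \tag{13}
$$

**Item a).** Let $\ell:=\min\{h(x),\bar c\}$. Then

$$
\nu(x)^\top(z-x)<0\qquad\text{whenever } h(z)<\ell. \tag{14}
$$

This follows from (1) if $x\in\mathcal W$, and from the convexity of $\mathcal W$ otherwise. Put $q:=1$ if $x\in\mathcal W$, and $q:=(h(x)-c)/(\bar c-c)>1$ otherwise.

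Consider first a direction with $\nu^\top v\ge0$. By (14), the ray from $x$ along $v$ stays in $\{h\ge\ell\}$. If $h(x)>c$, equation (5) gives $E_v(p)\ge1/q$ for $p\ge0$. If $h(x)=c$, the same bound follows from $E_v(p)=\exp(p\,v^\top\nabla h(x))$. Thus $B_v\le2q$, and these directions contribute at most $2Nq$ to $\nu^\top F$.

All other directions contribute negatively, and we keep only $v^*$. Applying (14) to $z=z^*+a\nu\in\mathbb B_{2a}$ gives $\nu^\top v^*\le-a/r$.

By (5), the point $\varphi_{v^*}(p)$ stays in $\{h\ge c\}$. For $p\ge0$ it therefore remains on the segment $[x,z^*)$. Its speed outside $\mathcal W$ is at least $\Delta$. So it first belongs to $\mathcal W$ at some $p_0\le r/\Delta$, and $E_{v^*}(p_0)=1/q$. By convexity it stays in $\mathcal W$ afterwards. Then (4) and (12) yield

$$
\frac1{E_{v^*}(p)}\ge q\,e^{\sigma(p-r/\Delta)},\qquad p\ge r/\Delta.
$$

Suppose that

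$$
R\ge R_1:=\frac{2r}{\Delta}+\frac2\sigma\ln\frac{3Nr}{a}.
$$

Restricting the integral in (6) to $\theta\in[\pi/6,5\pi/6]$ gives $B_{v^*}\ge q\,e^{\sigma(R/2-r/\Delta)}\ge3Nqr/a$. Hence

$$
\nu^\top F\le2Nq-3Nq\le-1.
$$

**Item b).** Now $h(x)>\bar c>c$. By (5) and the substitution $p=R\sin\theta$,

$$
B_v=\frac{2(h(x)-c)}{R^2}\int_0^Rw\,g_v\,dp,\qquad
w(p):=\frac{Rp}{\sqrt{R^2-p^2}},\quad g_v(p):=\frac1{h(\varphi_v(p))-c}>0. \tag{15}
$$

The weight satisfies $w(p)\ge p$. In addition, for every non-increasing $\phi\ge0$,

$$
\int_0^Rw\,\phi\,dp\le10\int_0^\infty p\,\phi(p)\,dp. \tag{16}
$$

Indeed, $w\le2p$ on $[0,R/2]$. Since $\int_0^Rw\,dp=R^2$, the rest of the integral is at most $R^2\phi(R/2)\le8\int_0^{R/2}p\,\phi\,dp$.

*Under Assumption 2a).* Adjust $\alpha_1,\alpha_2,r_1$ so that

$$
\alpha_1|s|\le h(s)-c\le\alpha_2|s|\qquad\text{for } |s|\ge r_1,\ c\in[\underline c,c_2].
$$

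Choose $R_2>0$ with $R_2^2>20\alpha_2/\alpha_1^3$, and take $r\ge r_1e^{\alpha_2R_2}$. Let $|x|\ge r$ and $R\ge R_2$.

In the outward direction, $|\varphi_v(p)|\ge|x|e^{\alpha_1p}$. Thus $g_v(p)\le e^{-\alpha_1p}/(\alpha_1|x|)$, and (16) bounds the integral in (15) by $10/(\alpha_1^3|x|)$.

In the inward direction, $r_1\le|\varphi_v(p)|\le|x|$ for $p\in[0,R_2]$. Thus $g_v\ge1/(\alpha_2|x|)$ on this interval, and the integral is at least $R_2^2/(2\alpha_2|x|)$.

The inward integral is the larger one, so $xF<0$.

*Under Assumption 2b).* Compactness of $\mathcal W$ implies $\bar c<M$. Since $\sum_{v\in\mathcal V}v=0$, the field $F$ is unchanged if $g_v$ is replaced by

$$
\tilde g_v:=g_v-\frac1{M-c}=\frac{M-h(\varphi_v)}{(h(\varphi_v)-c)(M-c)}\ge0.
$$

For $|x|=r$, we must therefore show that

$$
\Sigma:=\sum_{v\in\mathcal V}\frac{x^\top v}{r}\int_0^Rw\,\tilde g_v\,dp<0.
$$

If $x^\top v>0$, the ray stays outside $\mathcal W$, and $|\varphi_v(p)|^2\ge r^2+\Delta^2p^2$. Hence

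$$
\tilde g_v(p)\le K\Delta^{-2}(r^2+\Delta^2p^2)^{-(n+3)/2}.
$$

By (16), the total contribution of these directions to $\Sigma$ is at most

$$
10NK\Delta^{-4}r^{-n-1}\le\frac{10K\Delta^{-4}(3/a)^n}{r}.
$$

The other terms are non-positive, and (13) gives $x^\top v^*/r\le-1/2$. As before, $\varphi_{v^*}$ enters $\mathcal W$ at some $p_0\le r/\Delta$. The segment from the entry point to $z^*$ lies in $\mathcal W$ and has length at least $a$. The speed is at most $M-\underline c$. Thus $\varphi_{v^*}$ remains in $\mathcal W$ on $[p_0,p_0+\tau]$, where $\tau:=a/(M-\underline c)$. For $R\ge R_2:=r/\Delta+\tau$, it follows that

$$
\int_0^Rw\,\tilde g_{v^*}\,dp\ge\frac{\tau^2}{2}\,\frac{M-\bar c}{(M-\underline c)^2}=:b>0.
$$

The constant $b$ does not depend on $r$. Taking $r>20K\Delta^{-4}(3/a)^n/b$ gives $\Sigma<0$.

In both cases the lemma holds with

$$
\gamma^\star=2\pi\max\{R_1,R_2\}. \tag{17}
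$$

∎

## Appendix C. Proof of Proposition 1

We first record two facts, which are used again later.

**(F1)** *A $C^1$ curve in $\mathbb B_r\cap\{h\ge c_1\}$ with $\nu(x)^\top x'\le-1/2$ has duration at most $T_0:=2r+2(\bar c-c_1)/\sigma$.*

Outside $\mathcal W$, its distance from $\mathcal W$ decreases at a rate of at least $1/2$. So after a time $2r$ it is in $\mathcal W$, and it cannot leave. Inside $\mathcal W$, (12) gives $|\nabla h|\ge\sigma$, so $h$ decreases at a rate of at least $\sigma/2$.

**(F2)** *Let $f$ be smooth, and let $P(z,\delta)=z+\delta f(z)+O(\delta^2)$ uniformly on compact sets. Suppose that the solutions of $z'=f(z)$ from a compact set exist on $[0,T]$. Then, for small $\delta$, the iterates of $P$ satisfy $z_k=z(k\delta)+O(\delta)$, uniformly on this set and for $k\delta\le T$.*

This is the usual error bound for Euler's method, and it follows from the discrete Gronwall inequality.

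Apply Lemma 2 with $c_1=c$, $\underline c=h^\star$ and any $c_2\in(c,\bar c)$. By item b), $\mathbb B_r$ is forward invariant for $x'=F(x,c)$. By item a) and (F1), each solution from $\mathbb B_r$ reaches $\{h\le c\}$ by the time $T_0$.

Item a) also gives $\nabla h^\top F<0$ on $\{h=c\}$. By compactness, there is $\eta>0$ such that $\nabla h^\top F\le-\eta$ on $\{c-3\eta\le h\le c\}$. The solutions therefore lie in $\{h\le c-3\eta\}$ from the time $T_0+3$ onwards. By (F2), for small $\delta$ the samples $x(kN)$ of (2) enter the compact set $\mathcal S:=\{h\le c-\eta\}$.

For small $\delta$, the period map sends $\mathcal S$ into itself. Indeed, one step changes $h$ by $O(\delta)$, and it decreases $h$ when $c-2\eta\le h\le c-\eta$.

Finally, by (5), the solutions with $\delta=0$ that start in $\mathcal S$ remain in a compact subset of $\{h<c\}$. By continuous dependence, $y_\delta<c$ throughout each period that starts in $\mathcal S$, if $\delta$ is small. ∎

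## Appendix D. Proof of Lemma 3

Let $f$ be the right-hand side of (10). By (9), $f(x,h(x))=(F(x,h(x)),0)$.

**Item a).** Equation (7) shows that $(x_\ell,h(x_\ell))$ is an equilibrium. Since $\nabla h(x_\ell)=0$, the partial derivative $\partial_xf$ at this point equals the derivative of $x\mapsto f(x,h(x))$. By (7) and (9), the Jacobian is

$$
\begin{pmatrix}-\pi R\big(\sum_jv_jv_j^\top\big)\nabla^2h(x_\ell)&*\\0&-\kappa N\end{pmatrix}.
$$

It is Hurwitz, because a product of two symmetric positive definite matrices has positive eigenvalues.

**Item b).** Let $e:=h(x)-c$. By (9), $c'$ has the sign of $e$. Since the $v_j$ span $\mathbb R^n$, equation (7) gives

$$
e=0,\ \ \nabla h(x)\ne0\quad\Longrightarrow\quad e'=\nabla h(x)^\top F(x,h(x))<0. \tag{18}
$$

Consider the compact set $\mathcal E:=\{(x,c):h(x)\le c\le c_2\}$. Its only point with $e=0$ and $\nabla h=0$ is the equilibrium $(x^\star,h^\star)$. Moreover, $c'\le0$ wherever $e\le0$. By (18), $\mathcal E$ is therefore forward invariant.

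Let $\mathcal Q:=\mathbb B_r\times[\underline c,c_2]$. By Lemma 2b) and compactness, there is $\kappa^\star>0$ such that, for $\kappa\in(0,\kappa^\star)$, the following hold on $\mathcal Q$:

$$
\kappa|G|\le\tfrac12,\qquad \kappa\,(T_0+1)\,|D|<c_2-c_1,\qquad x^\top(F+\kappa G)<0\ \text{ if } |x|=r. \tag{19}
$$

Take a solution from $\mathbb B_r\times[\underline c,c_1]$, and suppose that it never enters $\mathcal E$. While it is in $\mathcal Q$, we have $e>0$ and $c$ increases. By (19), it can leave $\mathcal Q$ only through the face $c=c_2$.

If $c$ reached $c_1$, it would remain in $[c_1,c_2]$ for a time $T_0+1$. During this time, Lemma 2a) and (19) would give $\nu^\top x'\le-1/2$, contradicting (F1). Hence this solution stays in $\mathcal Q$ for ever, with $c$ increasing.

Whether or not it enters $\mathcal E$, every solution under consideration is thus bounded, with $c\le c_2$ and $c$ eventually monotone. On its omega-limit set, which is invariant, $c$ is constant. Therefore $e\equiv0$ on this set, and (18) forces $\nabla h=0$. Since $h(x)=c\le c_2$ there, the set consists of the single point $(x^\star,h^\star)$. ∎

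## Appendix E. Proofs of Theorem 1 and Proposition 2

Choose $r_0,\underline c,c_1,c_2$ as in Lemma 2, with $\mathcal K\subset\mathbb B_{r_0}\times[\underline c,c_1]$. Fix $\gamma\ge\gamma^\star$ and $\kappa\in(0,\kappa^\star)$ as in Lemma 3. Let $z^\star:=(x^\star,h^\star)$, and let $P(z,\delta)$ be the period map of (8) with $\omega=\kappa\delta$. This map is smooth, with $P(z,0)=z$ and $\partial_\delta P(z,0)=f(z)$.

*Step 1: the solution from $z^\star$.* For $\delta=0$, the point $z^\star$ is an equilibrium of (8). Over one period, the solution from $z^\star$ therefore stays within $O(\delta)$ of it, which gives $y_\delta-h^\star=O(\delta^2)$. The filter equation then yields $\bar y-h^\star=O(\delta^3)$, and the first equation yields $x-x^\star=O(\delta^2)$. Consequently,

$$
y_\delta-\bar y=\tfrac12\delta^2\,u^\top\nabla^2h(x^\star)\,u+O(\delta^3).
$$

The signal $(u^\top\nabla^2h(x^\star)u)\,u$ has zero mean. Hence

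$$
P(z^\star,\delta)-z^\star=O(\delta^3). \tag{20}
$$

*Step 2: a contraction.* By Lemma 3a) and the Lyapunov equation, there exist an inner product, a closed ball $U$ centred at $z^\star$ in the associated norm, and $\lambda>0$ such that

$$
\langle\zeta,\partial_zf(z)\,\zeta\rangle\le-2\lambda\|\zeta\|^2\qquad\forall z\in U,\ \forall\zeta. \tag{21}
$$

Since $\partial_zP=I+\delta\,\partial_zf+O(\delta^2)$, we have $\|\partial_zP\|\le1-\lambda\delta$ on $U$ for small $\delta$. By (20), $P(\cdot,\delta)$ also maps $U$ into itself. It thus has a fixed point $z_\delta$ that attracts $U$ geometrically, and

$$
\|z_\delta-z^\star\|\le\frac{\|P(z^\star,\delta)-z^\star\|}{\lambda\delta}=O(\delta^2).
$$

Over one period, the solution from $z_\delta$ stays within $O(\delta^2)$ of the solution of Step 1. This proves i).

*Step 3: reaching $U$.* Let $U'$ be the open ball concentric with $U$ and of half its radius. By (21), it is forward invariant for (10). By Lemma 3b) and compactness, there is $T$ such that all solutions of (10) from $\mathcal K$ lie in $U'$ from the time $T$ onwards. By (F2), for small $\delta$ the iterates of $P$ from $\mathcal K$ lie in $U$ at step $\lceil T/\delta\rceil$. Together with Step 2, this proves ii).

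Steps 1 and 2 use only Lemma 3a). They apply unchanged at $(x_\ell,h(x_\ell))$, which proves Proposition 2. ∎

## Appendix F. Proofs of Theorem 2 and Corollary 1

**Theorem 2.** Choose levels $\underline c\le h^\star<c_0<c_1<c_2<\bar c$ with $I\subset(\underline c,c_0)$. Take $r$ and $\gamma^\star$ from Lemma 2, applied with radius $1$ in place of $r_0$. Now fix $\gamma\ge\gamma^\star$ and $r_0>0$.

From $t=1/4$ onwards, $\sin2\pi t$ is a time shift of the dither (3) with $N=1$. For $\delta=\omega=0$, the filter state is constant. By continuous dependence, there is $r'\ge r$ such that, for all small $\delta$ and $\omega$, the solutions from $\mathcal K$ lie at $t=1/4$ in

$$
\mathcal K':=\mathbb B_{r'}\times[\underline c,c_0].
$$

By the last assertion of Lemma 2 and compactness, there is $b'>0$ such that, for all small $\kappa$,

$$
\frac{x}{|x|}\,(F+\kappa G)\le-b'\qquad\text{if } r\le|x|\le r',\ \ c\in[\underline c,c_2].
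$$

Hence each solution of (10) from $\mathcal K'$ enters $\mathbb B_r$ within a time $r'/b'$. In the meantime $c$ increases by $O(\kappa)$, so it stays in $[\underline c,c_1]$ if $\kappa$ is small. By Lemma 3b), the solution converges to $z^\star$. Appendix E, applied to $\mathcal K'$, completes the proof. ∎

**Corollary 1.** Replace the list of directions by $v_1,\dots,v_N,-v_N,\dots,-v_1$. This doubles $F$, so the conclusions of Lemmas 2 and 3 remain valid. The new dither $u$ has period $2N$ and is odd almost everywhere.

Fix $\gamma$ and $\kappa$ as in Lemma 3 for this dither, and let $f$ be its average field. The Fejér means $u_m$ of $u$ are finite sums of the required form. They satisfy $|u_m|\le1$, and $u_m\to u$ in $L^1$ over a period.

Consider (8) with the odd dither $u_m$ and $\delta=\omega=0$. Then $x(t)$ and $x(-t)$ solve the same initial value problem. Hence $x(N)=x(-N)$, and every solution is $2N$-periodic. The period map therefore satisfies $P_m(z,0)=z$.

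Oddness also gives the zero-mean property used in Step 1 of Appendix E. So (20) holds for $P_m$, and the field $f_m:=\partial_\delta P_m(\cdot,0)$ vanishes at $z^\star$.

The right-hand side of (8) is smooth in the state, in $\delta$ and in the value of the dither. Apply the Gronwall inequality to (8) and to its first and second variational equations. It shows that $P_m$ and its derivatives in $(z,\delta)$ up to order two converge to those of $P$, uniformly on compact sets. Thus $f_m\to f$ in $C^1$ on compact sets.

For large $m$, the field $f_m$ therefore satisfies (21) with $\lambda/2$ in place of $\lambda$, and its flow carries $\mathcal K$ into $U'$ at the time $T$. Steps 2 and 3 of Appendix E then apply to $P_m$. ∎
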